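\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\one}{{\bf 1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}

{\bf TWO-SIDED TAIL ESTIMATES AND}\par
\vspace{4mm}
{\bf THE CENTRAL LIMIT THEOREM}\par
\vspace{4mm}
{\bf IN MIXED LEBESGUE SPACES.}\par
\vspace{6mm}
{\sc Abstract.}

\end{center}

Let $S$ be a sum of independent symmetric random vectors in a separable Banach space with the decoupling property. This class contains the UMD spaces and the mixed Lebesgue spaces with finite exponents. We show that the tail of $\|S\|$ at the level $e^{-u}$ is determined by two quantities. One is a truncation level. The other is the largest expected norm that the truncated sum can acquire when the laws of the summands are changed, at total entropy cost $u$, while the summands stay independent. The constants depend only on the space.

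In the mixed Lebesgue spaces with finite exponents we evaluate this expected norm by explicit integrals. We obtain two-sided tail estimates for all symmetric laws, a two-sided Rosenthal inequality for all centered laws with constants independent of the order of the moment, and a necessary and sufficient condition for the Central Limit Theorem. The upper tail estimate fails in the hybrid Lebesgue-continuous spaces over an infinite compact set, and in a superreflexive lattice of type 2.

\vspace{4mm}

{\it Key words and phrases:} Central Limit Theorem (CLT), sums of independent random vectors, mixed and hybrid norms, Rosenthal inequality, two-sided tail estimates, relative entropy, decoupling, mean-field approximation.

\vspace{4mm}

{\it Mathematics Subject Classification. Primary 60B12, 60E15; Secondary 60F10, 46B09.}

\section{Notations. Statement of problem.}

{\bf 1.} Throughout, $(B,\|\cdot\|)$ is a real separable Banach space and $\xi_1,\ldots,\xi_n$ are independent random vectors in $B$ with laws $P_1,\ldots,P_n$. We put
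$$
S=\sum_{i=1}^n\xi_i,\qquad P=P_1\otimes\cdots\otimes P_n,\qquad |S|_r=(\E\|S\|^r)^{1/r}.
$$
For a probability measure $Q$ on $B^n$, the symbol $\E_Q$ denotes expectation when $(\xi_1,\ldots,\xi_n)$ has law $Q$. The $\varepsilon_i$ are independent random signs, independent of everything else.

When the $\xi_i$ are copies of one vector $\xi$, the normed sum is $S(n)=n^{-1/2}S$. We write $\xi\in CLT(B)$ if the laws of $S(n)$ converge weakly to a Gaussian law on $B$.

\vspace{3mm}

{\bf 2.} Let $(X_j,\mu_j)$, $j=1,\ldots,l$, be separable $\sigma$-finite measure spaces, and let $\vec p=(p_1,\ldots,p_l)$ with $1\le p_j<\infty$. Starting from a separable Banach space $B_0$, define
$$
B_j=L_{p_j}(X_j,\mu_j;B_{j-1}),\qquad L_{\vec p}(B_0)=B_l. \eqno(1.1)
$$
For $B_0=\mathbb R$ this is the {\it mixed Lebesgue space} $L_{\vec p}$ of Benedek and Panzone \cite{BP}. The {\it hybrid spaces} $C(T,L_p)$ and $L_p(C(T))$, where $T$ is a compact metric space, are the limiting cases with one infinite exponent.

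Ostrovsky and Sirota \cite{OS1}, \cite{OS2} studied the CLT and the tails of normed sums in both families. They gave sufficient conditions for the CLT and upper bounds for the moments. Their bounds for the moment of order $m$ contain the Rosenthal constant, which grows like $m/\log m$.

\vspace{3mm}

{\bf 3.} In $L_p$ a centered vector satisfies the CLT if and only if it is pregaussian and $t^2\Prob(\|\xi\|>t)\to0$; see \cite{PZ} and \cite[Chapter 10]{LT}. These two conditions are no longer sufficient in $\ell_2(\ell_q)$, $q>2$. Spaces with two levels were investigated by Gin\'e and Zinn \cite{GZ} and by Ledoux \cite{L1}, \cite{L2}.

\vspace{3mm}

{\bf 4.} For {\it real} summands the size of $S$ is known for all laws. Lata\l a \cite{La} found the moments up to absolute constants, and Hitczenko and Montgomery-Smith \cite{HM} found the tails. The paper \cite{HM} also reduces the tails in a Banach space to high moments of a truncated sum, but these moments remain to be computed.

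For vectors, Talagrand's inequality \cite{Ta} gives an upper bound. Matching bounds are known for $\xi_i=\eta_iv_i$, where the $v_i$ are fixed vectors and the scalars $\eta_i$ are signs \cite{DM} or have regularly growing moments \cite{LS}. For arbitrary centered laws in $L_p$, $1<p<\infty$, Dirksen \cite{Di} proved a two-sided Rosenthal inequality. Its constants depend on the order of the moment, so it does not determine the tails.

The matching bounds of \cite{DM}, \cite{LS} are expressed through the mean and the weak moments. For general laws these quantities are insufficient, even together with the largest summand.

\vspace{3mm}

{\bf Example 1.1.} Let $(e_{i,k})$ be orthonormal and $\xi_i=\varepsilon_i\delta_ie_{i,J_i}$, where $\delta_i$ is Bernoulli with mean $1/n$, $J_i$ is uniform on $\{1,\ldots,N\}$, and all these variables are independent. Take $n\ge3$ and $m=n\log n$. Then $\E\|S\|\le1$, $\|\xi_i\|\le1$, and $\sup_{\|f\|\le1}|(S,f)|_m\le nN^{-1/m}$, which tends to $0$ as $N\to\infty$. Yet $\|S\|=\sqrt n$ with probability $e^{-m}$, so $|S|_m\ge\sqrt n/e$.

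\vspace{3mm}

{\bf 5. Our aim is to find the tails of $\|S\|$ for all symmetric laws, and its moments for all centered laws, up to constants that depend only on the space, and to characterize the CLT in $L_{\vec p}$ for all finite exponents.}

\vspace{3mm}

In Example 1.1 the large value is produced by changing the law of each summand so that $\delta_i=1$. The summands remain independent. Our main result, Theorems 2.1--2.3, says that in a space with the decoupling property (paragraph 7) a change of this kind is optimal up to constants, after the usual truncation. It therefore reduces large deviations to the first moment. Section 3 computes the first moment in $L_{\vec p}$, and Section 4 draws the conclusions for that space. Section 5 shows that the reduction fails in the hybrid spaces.

Restricting an entropy variational problem to product measures is the mean-field approximation of nonlinear large deviations \cite{CD}, \cite{El}, \cite{Au}. In those works it gives sharp asymptotics for functionals whose gradients have low complexity. We give up constant factors and need no complexity assumption. Splitting the entropy along successive conditional laws is a standard device, familiar from Marton's method \cite{Ma}. The point here is that the same conditional laws define the decoupled tangent sequence. We have not seen this combination elsewhere.

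\vspace{3mm}

{\bf 6.} Relative entropy.

Let $H(Q|P)=\int\log(dQ/dP)\,dQ$ if $Q\ll P$, and $H(Q|P)=\infty$ otherwise. It is convex in $Q$ and additive over product measures. For bounded measurable $g$,
$$
\E_Q\,g\le H(Q|P)+\log\E_P\,e^{g}. \eqno(1.2)
$$
Given $Q$ on $B^n$ and $y\in B^n$, let $Q_i^y$ be the conditional law of the $i$-th coordinate given that the earlier ones equal $y_1,\ldots,y_{i-1}$. Define the {\it product} measure
$$
R^y=Q_1^y\otimes\cdots\otimes Q_n^y .
$$
Since $P$ is a product, the chain rule for entropy reads
$$
\int H(R^y|P)\,Q(dy)=H(Q|P). \eqno(1.3)
$$
For these facts see \cite{DE}.

\vspace{3mm}

{\bf 7.} Decoupling.

Let $Q$ have bounded support, and let $c_i(y)$ be the mean of $Q_i^y$. The space $B$ has the {\it decoupling property} with constant $D$ if, for all $n$ and all such $Q$,
$$
\int\Big\|\sum_i(y_i-c_i(y))\Big\|\,Q(dy)\le
D\iint\Big\|\sum_i(z_i-c_i(y))\Big\|\,R^y(dz)\,Q(dy). \eqno(1.4)
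$$
This is the $L_1$ inequality between a martingale and its decoupled tangent version. We use the following theorem of Cox and Veraar \cite{CV1}, \cite[Section 4]{CV2}, which builds on the work of McConnell \cite{Mc} and Hitczenko.

\vspace{3mm}

{\bf Proposition 1.1.} {\it Every UMD space has the decoupling property. So does every space $L_{\vec p}$ with $1\le p_j<\infty$, with $D$ depending only on $\vec p$.}

\vspace{3mm}

{\bf 8.} Classical inequalities; see \cite[Chapters 2 and 6]{LT}.

Let the $\xi_i$ be symmetric, and write them as $\xi_i=\varepsilon_i\eta_i$ with independent $\eta_i$. Let $S_k$ be the partial sums and $S^*=\max_k\|S_k\|$. L\'evy's inequalities are
$$
\Prob(S^*>t)\le2\Prob(\|S\|>t),\qquad \Prob(\max_i\|\xi_i\|>t)\le2\Prob(\|S\|>t). \eqno(1.5)
$$
If $A_i\in\sigma(\eta_i)$, then $S'=\sum\xi_i\one_{A_i}$ is the average of two vectors distributed as $S$. Hence
$$
\Prob(\|S'\|>t)\le2\Prob(\|S\|>t),\qquad |S'|_r\le|S|_r,\quad r\ge1. \eqno(1.6)
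$$
Suppose in addition that $\|\xi_i\|\le b$. Stopping at the first $k$ with $\|S_k\|>s$ and applying (1.5) to the remaining summands gives
$\Prob(S^*>s+t+b)\le2\Prob(\|S\|>t)\Prob(S^*>s)$.
By iteration we get the Hoffmann-J\o rgensen inequalities
$$
\Prob(\|S\|>k(t+b))\le(2\Prob(\|S\|>t))^k,\qquad |S|_r\le C_r(\E\|S\|+b). \eqno(1.7)
$$

For independent real $\theta_i\ge0$ we have
$$
\Prob(\max_i\theta_i>s)\ge\tfrac12\min\Big(1,\sum_i\Prob(\theta_i>s)\Big). \eqno(1.8)
$$
If $\lambda=\sum\Prob(\theta_i\ne0)\le1$ and $r\ge1$, then
$$
\sum_i\E\theta_i^r\le2\,\E\max_i\theta_i^r,\qquad
\E\Big(\sum_i\theta_i\Big)^r\le\exp(\lambda e^r)\sum_i\E\theta_i^r. \eqno(1.9)
$$
The first bound follows by integrating (1.8). For the second, let $N_i$ count the nonzero $\theta_k$ with $k\ne i$. Then $(\sum\theta_i)^r\le\sum\theta_i^r(1+N_i)^{r-1}$, the variable $N_i$ is independent of $\theta_i$, and $\E e^{rN_i}\le\exp(\lambda e^r)$.

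Finally, for centered $\xi_i$ and $r\ge1$,
$$
\tfrac12\Big|\sum\varepsilon_i\xi_i\Big|_r\le|S|_r\le2\Big|\sum\varepsilon_i\xi_i\Big|_r. \eqno(1.10)
$$

\section{Tail and moment estimates in spaces with the decoupling property.}

For bounded $\xi_i$ and $u>0$ define
$$
\Psi(u)=\sup\{\E_Q\|S\|:\ H(Q|P)\le u\}, \eqno(2.1)
$$
$$
\Phi(u)=\sup\Big\{\E_R\|S\|:\ R=R_1\otimes\cdots\otimes R_n,\ \sum_iH(R_i|P_i)\le u\Big\}. \eqno(2.2)
$$
The first supremum is over all joint laws. In the second the summands are independent.

For arbitrary $\xi_i$ and $u\ge1$ put
$$
b=b(u)=\inf\Big\{s\ge0:\ \sum_i\Prob(\|\xi_i\|>s)\le e^{-u}\Big\}. \eqno(2.3)
$$
The infimum is attained. Let $\xi_i^b=\xi_i\one\{\|\xi_i\|\le b\}$. Denote by $P_i^b$, $S^b$, $\Psi_b$, $\Phi_b$ the corresponding objects for these truncated vectors, and set
$$
\Lambda(u)=b(u)+\Phi_{b(u)}(u). \eqno(2.4)
$$

{\it In the three theorems below $B$ has the decoupling property with constant $D$, and $D_1=3(1+2D)$.}

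\vspace{3mm}

{\bf Theorem 2.1.} {\it For bounded independent $\xi_i$ and all $u>0$,}
$$
\Phi(u)\le\Psi(u)\le D_1\Phi(u). \eqno(2.5)
$$

{\bf Theorem 2.2.} {\it For independent symmetric $\xi_i$ and all $u\ge1$,}
$$
\Prob\big(\|S\|>D_1\Lambda(u)\big)\le2e^{-u},\qquad
\Prob\big(\|S\|\ge\Lambda(u)/11\big)\ge\tfrac14e^{-u}. \eqno(2.6)
$$
{\it The second inequality holds in every separable Banach space.}

\vspace{3mm}

{\bf Theorem 2.3.} {\it For independent symmetric $\xi_i$ and all $m\ge1$,}
$$
\frac1{122}\Big(\Lambda(m)+\big|\max_i\|\xi_i\|\big|_m\Big)\le|S|_m\le
2D_1\Big(\Lambda(m)+\big|\max_i\|\xi_i\|\big|_m\Big). \eqno(2.7)
$$
{\it For centered $\xi_i$ the same holds with $\Lambda$ computed for $\varepsilon_i\xi_i$ and with constants $1/244$ and $4D_1$.}

\vspace{4mm}

{\bf Proofs.}

{\bf 1.} We first show that every product measure $R$ with $v=H(R|P)<\infty$ satisfies
$$
\E_R\|S\|\le(1+2v/u)\,\Phi(u). \eqno(2.8)
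$$
This is clear if $v\le u$. Otherwise put $\theta=u/v$. Take $Y_i$ with law $R_i$ and Bernoulli variables $\delta_i$ with mean $\theta$, independent of each other and of the $\xi_i$. The vectors $\delta_iY_i+(1-\delta_i)\xi_i$ are independent and have laws $\theta R_i+(1-\theta)P_i$. By convexity their total entropy is at most $\theta v=u$. Averaging over the $\delta_i$ inside the norm, we obtain
$$
\Phi(u)\ge\E\Big\|\theta\sum Y_i+(1-\theta)S\Big\|\ge\theta\,\E_R\|S\|-\E\|S\|.
$$
Since $\E\|S\|\le\Phi(u)$, this gives (2.8).

\vspace{3mm}

{\bf 2. Proof of Theorem 2.1.} Let $H(Q|P)\le u$. Then $Q\ll P$, so $Q$ has bounded support. The vector $c(y)=\sum c_i(y)$ is the mean of $S$ under $R^y$, and therefore $\|c(y)\|\le\E_{R^y}\|S\|$. By (1.4),
$$
\E_Q\|S\|\le\int\Big(\|c(y)\|+D\,\E_{R^y}\|S-c(y)\|\Big)Q(dy)
\le(1+2D)\int\E_{R^y}\|S\|\,Q(dy).
$$
Each $R^y$ is a product measure. So (2.8) and then the chain rule (1.3) give
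$$
\int\E_{R^y}\|S\|\,Q(dy)\le\Phi(u)\int\Big(1+\frac2uH(R^y|P)\Big)Q(dy)\le3\Phi(u).
$$
This proves the right inequality in (2.5). The left one is trivial.

\vspace{3mm}

{\bf 3. The upper tail estimate.} For bounded summands and $\lambda\ge1$,
$$
\Prob\big(\|S\|>\lambda\Psi(u)\big)\le e^{-\lambda u}. \eqno(2.9)
$$
Suppose that the event $A$ on the left has larger probability. Then $Q=P(\cdot\,|A)$ has entropy at most $\lambda u$ and $\E_Q\|S\|>\lambda\Psi(u)$. The mixture $\lambda^{-1}Q+(1-\lambda^{-1})P$ has entropy at most $u$ and gives $\|S\|$ a mean larger than $\Psi(u)$. This contradicts (2.1).

Apply (2.9) with $\lambda=1$ and (2.5) to $S^b$. As $\Prob(S\ne S^b)\le e^{-u}$, the first inequality in (2.6) follows.

\vspace{3mm}

{\bf 4. The lower tail estimate.} This step follows the approach of \cite{HM} and does not use decoupling. Let $t\ge0$ satisfy $\Prob(\|S\|>t)\le e^{-u}/4$. We claim that $\Lambda(u)\le11t$.

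If $t<b$, then (2.3), (1.8) and (1.5) give $\Prob(\|S\|>t)>e^{-u}/4$. Hence $b\le t$. If $b=0$, then $\Lambda(u)=0$ and the claim holds, so assume $b>0$.

By (1.6), $2\Prob(\|S^b\|>t)\le e^{-u}$. Put $K=\lceil\|S^b\|/(t+b)\rceil$. By (1.7), $\Prob(K>k)\le e^{-uk}$, and so
$$
\E e^{uK/2}\le\sum_{k\ge0}e^{u(k+1)/2}e^{-uk}=\frac{e^{u/2}}{1-e^{-u/2}}\le e^{3u/2}.
$$
By (1.2), $\E_QK\le5$ for every $Q$ of entropy at most $u$ with respect to the law of the truncated vectors. Thus $\Phi_b(u)\le\Psi_b(u)\le5(t+b)\le10t$, which proves the claim.

It follows that $\Prob(\|S\|>t)>e^{-u}/4$ for all $0\le t<\Lambda(u)/11$. Letting $t$ increase to $\Lambda(u)/11$ completes the proof of Theorem 2.2.

\vspace{3mm}

{\bf 5. Proof of Theorem 2.3.} The second inequality in (2.6) gives $\Lambda(m)\le44e\,|S|_m$. By (1.5), $|\max\|\xi_i\||_m\le2|S|_m$. Together these give the lower bound.

Let $b=b(m)$ and let $\mathcal E$ be a standard exponential variable. By (2.9), $\|S^b\|$ is stochastically dominated by $\Psi_b(m)\max(1,\mathcal E/m)$. Since $|\mathcal E|_m\le m$, we get
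$$
|S^b|_m\le2\Psi_b(m)\le2D_1\Phi_b(m).
$$
Next apply (1.9) to $\theta_i=\|\xi_i\|\one\{\|\xi_i\|>b\}$, for which $\lambda\le e^{-m}$. This yields
$$
|S-S^b|_m\le2e\,\big|\max_i\|\xi_i\|\big|_m.
$$
As $2e\le2D_1$, the upper bound follows. The centered case follows from (1.10). $\Box$

\section{Moment estimates in the mixed norm.}

In this section $B=L_{\vec p}(B_0)$. We use jointly measurable versions of all random fields. Relations between functions of $x=(x_1,\ldots,x_l)$ are meant almost everywhere. The sign $\asymp$ denotes equivalence up to factors depending only on $\vec p$, and on $r$ where $r$ occurs.

For $f\in B$ and $0\le j\le l$ define the {\it partial norm}
$$
f_j=f_j(x_{j+1},\ldots,x_l)=\|f(\cdot,x_{j+1},\ldots,x_l)\|_{B_j}.
$$
Thus $f_0=\|f(x)\|_{B_0}$ and $f_l=\|f\|$. For a function $g$ of $x_{j+1},\ldots,x_l$, let $|g|_{(j)}$ be its mixed norm with exponents $p_{j+1},\ldots,p_l$. For $j=l$ this is the absolute value.

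Let $\nu$ be a finite measure on $B$. We attach to it the following functions of $x_{j+1},\ldots,x_l$:
$$
a_j=\inf\{s\ge0:\ \nu(f:\,f_j>s)\le1\},\qquad 0\le j\le l, \eqno(3.1)
$$
$$
\tau_j=\Big[\int_{X_j}\int_B f_{j-1}^{p_j}\,\one\{f_{j-1}>a_{j-1},\ f_j\le a_j\}\,\nu(df)\,\mu_j(dx_j)\Big]^{1/p_j},\qquad1\le j\le l. \eqno(3.2)
$$
The function $\tau_j$ measures the values that are exceptionally large at level $j-1$ but not at level $j$. Put also
$$
\rho_r(\nu)=\Big[\int\|f\|^r\one\{\|f\|>a_l\}\,\nu(df)\Big]^{1/r},
$$
$$
\mathcal M(\nu)=\sum_{j=0}^l|a_j|_{(j)}+\sum_{j=1}^l|\tau_j|_{(j)}+\rho_1(\nu), \eqno(3.3)
$$
$$
\mathcal R(\nu)=\mathcal M(\nu)+\Big|\Big(\int f_0^2\,\one\{f_0\le a_0\}\,\nu(df)\Big)^{1/2}\Big|_{(0)}. \eqno(3.4)
$$

{\bf Proposition 3.1.} {\it Let $\xi_i$ be independent, symmetric and integrable vectors in $L_{\vec p}(B_0)$, and let $\nu=\sum P_i$. Put}
$$
w(x)=\E\Big\|\sum_i\xi_i(x)\,\one\{\|\xi_i(x)\|_{B_0}\le a_0(x)\}\Big\|_{B_0}.
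$$
{\it Then for $r\ge1$}
$$
|S|_r\asymp|w|_{(0)}+\mathcal M(\nu)+\rho_r(\nu). \eqno(3.5)
$$

{\bf Corollary 3.1.} {\it For independent integrable vectors $\xi_i$ in $L_{\vec p}$ and $\nu=\sum P_i$,}
$$
\Big|\sum\varepsilon_i\xi_i\Big|_r\asymp\mathcal R(\nu)+\rho_r(\nu),\qquad
\E\big\|\max_i|\xi_i|\big\|\asymp\mathcal M(\nu). \eqno(3.6)
$$
{\it Here the maximum is taken pointwise. In particular $\E\|\sum\varepsilon_i\xi_i\|\asymp\mathcal R(\nu)$.}

\vspace{4mm}

{\bf Proofs.} We alternate Fubini's theorem with the Hoffmann-J\o rgensen inequality. For a single level this is the classical method; compare \cite{GZ}, \cite{Di}.

Write $\xi_i=\varepsilon_i\eta_i$, and let $\xi_{i,j}$ be the partial norms of $\xi_i$. When $x_{j+1},\ldots,x_l$ are fixed, we regard the $\xi_i$ as vectors in $B_j$ and put
$$
S^{(j)}=\sum_i\xi_i\one\{\xi_{i,j}\le a_j\}.
$$

{\bf 1. The upper bound.} Define
$$
t_0=w+a_0,\qquad t_j=\|t_{j-1}\|_{L_{p_j}(\mu_j)}+\tau_j+a_j.
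$$
We prove by induction on $j$ that, for fixed $x_{j+1},\ldots,x_l$, all $r\ge1$ and all events $A_i\in\sigma(\eta_i)$,
$$
\Big(\E\Big\|\sum_i\xi_i\one_{A_i}\Big\|_{B_j}^r\Big)^{1/r}\le
C\Big[t_j+\Big(\sum_i\E\,\xi_{i,j}^r\one_{A_i}\one\{\xi_{i,j}>a_j\}\Big)^{1/r}\Big], \eqno(3.7)
$$
where $C=C(r,\vec p)$.

By (3.1), $\sum\Prob(\xi_{i,j}>a_j)\le1$. So (1.9) bounds the contribution of the summands with $\xi_{i,j}>a_j$ by the last term of (3.7). By (1.6) and (1.7), the other summands contribute at most
$$
C_r\big(\E\|S^{(j)}\|_{B_j}+a_j\big).
$$
For $j=0$ this equals $C_rt_0$. For $j\ge1$, Fubini's theorem gives
$$
\E\|S^{(j)}\|_{B_j}\le\Big[\int_{X_j}\E\|S^{(j)}(x_j)\|_{B_{j-1}}^{p_j}\,\mu_j(dx_j)\Big]^{1/p_j}.
$$
Under the integral apply (3.7) at level $j-1$, with $r=p_j$ and $A_i=\{\xi_{i,j}\le a_j\}$. By (3.2) the result is at most $C(\|t_{j-1}\|_{L_{p_j}}+\tau_j)$. This proves (3.7).

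Now take $j=l$ and let each $A_i$ be the whole probability space. The triangle inequality gives $t_l\le|w|_{(0)}+\mathcal M(\nu)$, and the upper bound in (3.5) follows.

\vspace{3mm}

{\bf 2. The lower bound.} Let $e_j=\E\|S\|_{B_j}$, a function of $x_{j+1},\ldots,x_l$. By Minkowski's inequality,
$$
|e_j|_{(j)}\le\E\|S\|. \eqno(3.8)
$$
By (1.6), $w\le e_0$. For $s<a_j$, inequalities (1.8) and (1.5) give $\Prob(\|S\|_{B_j}>s)\ge1/4$. Hence $a_j\le4e_j$.

For fixed $x_j$ apply the first inequality in (1.9) to
$$
\theta_i=\xi_{i,j-1}\one\{\xi_{i,j-1}>a_{j-1},\ \xi_{i,j}\le a_j\},
$$
and then apply (1.5) to the sum $S^{(j)}(x_j)$. Integration over $x_j$ yields
$$
\tau_j^{p_j}\le4\,\E\|S^{(j)}\|_{B_j}^{p_j}.
$$
By (1.7) and (1.6) it follows that $\tau_j\le C(e_j+a_j)\le5Ce_j$. In the same way, (1.9) and (1.5) give $\rho_r^r\le4\E\|S\|^r$ for every $r\ge1$. Together with (3.8), these estimates prove (3.5).

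\vspace{3mm}

{\bf 3. Proof of Corollary 3.1.} The quantities (3.1)--(3.4) do not change when $\xi_i$ is replaced by $\varepsilon_i\xi_i$.

Take $B_0=\mathbb R$. The square root in (3.4) is the $L_2$ norm of the truncated sum whose $L_1$ norm is $w$. By (1.7) it lies between $w$ and $C(w+a_0)$. This gives the first relation.

For the second take $B_0=\ell_\infty^n$, and apply (3.5) with $r=1$ to the fields $\varepsilon_i\xi_i(x){\bf e}_i$, where ${\bf e}_i$ are the unit vectors. They have the same partial norms as the $\xi_i$. The norm of their sum is $\|\max_i|\xi_i|\|$, and $w\le a_0$. $\Box$

\section{Central Limit Theorem and tail estimates for normed sums in the mixed norm.}

{\it In this section $B=L_{\vec p}$, with $1\le p_j<\infty$ for all $j$.} For symmetric $\xi_i$, $u\ge1$ and $b=b(u)$ define
$$
\Lambda_*(u)=b+\sup_\nu\Big\{\Big\|\int f\,\nu(df)\Big\|+\mathcal R(\nu)\Big\}. \eqno(4.1)
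$$
The supremum is over all $\nu=R_1+\cdots+R_n$, where the $R_i$ are probability measures with $\sum H(R_i|P_i^b)\le u$. This expression contains only integrals with respect to laws of single summands.

\vspace{4mm}

{\bf Theorem 4.1.} {\it Let $\xi$ be a centered integrable vector in $L_{\vec p}$ with law $P_1$, and let $\sigma(x)=(\E\xi(x)^2)^{1/2}$. Then $\xi\in CLT(L_{\vec p})$ if and only if}
$$
\sigma\in L_{\vec p}\qquad\mbox{\it and}\qquad\lim_{n\to\infty}n^{-1/2}\mathcal M(nP_1)=0. \eqno(4.2)
$$

{\bf Theorem 4.2.} {\it There is a constant $C=C(\vec p)$ such that, for all independent symmetric $\xi_i$ in $L_{\vec p}$ and all $u,m\ge1$,}
$$
\Prob\big(\|S\|>C\Lambda_*(u)\big)\le2e^{-u},\qquad
\Prob\big(\|S\|\ge\Lambda_*(u)/C\big)\ge\tfrac14e^{-u}, \eqno(4.3)
$$
$$
C^{-1}|S|_m\le\Lambda_*(m)+\big|\max_i\|\xi_i\|\big|_m\le C\,|S|_m. \eqno(4.4)
$$
{\it Estimate (4.4) also holds for centered $\xi_i$, with $\Lambda_*$ computed for $\varepsilon_i\xi_i$. If the $\xi_i$ are identically distributed, it suffices in (4.1) to take $\nu=nR_1$ with $H(R_1|P_1^b)\le u/n$.}

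\vspace{4mm}

{\bf Proofs.}

{\bf 1. Proof of Theorem 4.2.} By Proposition 1.1 and Theorems 2.2 and 2.3, it is enough to show that $\Lambda_*\asymp\Lambda$. Let $R=\otimes R_i$ be admissible in (4.1) and let $\nu=\sum R_i$. Symmetrization and (3.6) give
$$
\E_R\|S\|\le\|\E_RS\|+2\,\E_R\Big\|\sum\varepsilon_i\xi_i\Big\|\le\Big\|\int f\,d\nu\Big\|+C\mathcal R(\nu).
$$
Hence $\Lambda\le C\Lambda_*$.

In the other direction, $\|\int f\,d\nu\|\le\E_R\|S\|\le\Phi_b(u)$. Let $\tilde R_i$ be the average of $R_i$ and its reflection. Since $P_i^b$ is symmetric and entropy is convex, $\tilde R=\otimes\tilde R_i$ is also admissible. By (3.6),
$$
\mathcal R(\nu)\le C\,\E_{\tilde R}\|S\|\le C\Phi_b(u).
$$
Hence $\Lambda_*\le C\Lambda$.

In the identically distributed case, replacing every $R_i$ by $\nu/n$ preserves $\nu$ and does not increase the total entropy.

\vspace{3mm}

{\bf 2. Sufficiency in Theorem 4.1.} For an integrable vector $\zeta$ with independent copies $\zeta_i$ put
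$$
M_n(\zeta)=n^{-1/2}\E\big\|\max_{i\le n}|\zeta_i|\big\|,\qquad
\kappa_n(\zeta)=n^{-1/2}\E\Big\|\sum_{i\le n}\zeta_i\Big\|.
$$
Both are seminorms, and $M_n(\zeta)\to0$ if $\zeta$ takes finitely many values. By (3.6), the second condition in (4.2) means that $M_n(\xi)\to0$. For centered $\zeta$, relations (1.10) and (3.6) give
$$
C^{-1}M_n(\zeta)\le\kappa_n(\zeta)\le C\Big(\big\|(\E\zeta^2)^{1/2}\big\|+M_n(\zeta)\Big). \eqno(4.5)
$$

Assume (4.2). Let $\mathcal F_k$ be increasing finite $\sigma$-fields that generate $\sigma(\xi)$, and let $\xi^{[k]}=\E(\xi|\mathcal F_k)$. The functions
$$
\sigma_k(x)=\big(\E(\xi(x)-\xi^{[k]}(x))^2\big)^{1/2}
$$
are bounded by $\sigma$ and tend to $0$ almost everywhere, by martingale convergence. All exponents are finite, so $\|\sigma_k\|\to0$ by dominated convergence. By (4.5),
$$
\limsup_n\kappa_n(\xi-\xi^{[k]})\le C\|\sigma_k\|.
$$
Each $\xi^{[k]}$ satisfies the finite-dimensional CLT. Hence the laws of $S(n)$ form a Cauchy sequence in the Prokhorov metric. Their limit is a weak limit of Gaussian laws and is therefore Gaussian.

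\vspace{3mm}

{\bf 3. Necessity.} We use Pisier's approximation theorem \cite[Section 10.1]{LT}: if $\xi\in CLT(B)$ and $\delta>0$, then there is a centered vector $\zeta$ with finitely many values such that $\sup_n\kappa_n(\xi-\zeta)\le\delta$. By (4.5), $\limsup M_n(\xi)\le C\delta$. So $M_n(\xi)\to0$.

The same theorem shows that $\sup_n\kappa_n(\xi)<\infty$. Let $a_0^{(n)}$ be the threshold (3.1) for $\nu=nP_1$. By (1.10) and (3.6),
$$
\Big\|\big(\E\,\xi^2\one\{|\xi|\le a_0^{(n)}\}\big)^{1/2}\Big\|\le C\kappa_n(\xi).
$$
The thresholds increase with $n$, and $\Prob(|\xi(x)|>a_0^{(n)}(x))\le1/n$. Monotone convergence gives $\sigma\in L_{\vec p}$. $\Box$

\vspace{3mm}

{\bf Remark 4.1.} By (1.8) and (1.9), the terms $a_l+\rho_1$ of $\mathcal M(nP_1)$ have the order of $\E\max_{i\le n}\|\xi_i\|$. They express the classical condition $t^2\Prob(\|\xi\|>t)\to0$. The remaining terms are the additional conditions that a mixed norm imposes.

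\vspace{3mm}

{\bf Remark 4.2.} The papers \cite{OS1}, \cite{OS2} seek bounds that are uniform in $n$. For copies of a symmetric vector $\xi$ put $\overline\Lambda(u)=\sup_nn^{-1/2}\Lambda_*(u)$. If this is finite, then (4.3) gives
$$
\sup_n\Prob\big(\|S(n)\|>C\overline\Lambda(u)\big)\le2e^{-u},\qquad
\sup_n\Prob\Big(\|S(n)\|\ge\frac{\overline\Lambda(u)}{2C}\Big)\ge\tfrac14e^{-u}.
$$

\section{The hybrid spaces.}

If $T$ is infinite, both hybrid spaces contain every $\ell_\infty^N$ isometrically. The next theorem shows that the upper estimate in (2.6) then fails. It also shows that the decoupling property cannot be replaced by type 2 or by uniform convexity.

\vspace{3mm}

{\bf Theorem 5.1.} {\it Let $n\ge2$, $u\ge1$ and $k=\lceil2\log_2n\rceil+3$.}

(a) {\it For some $N$ there are independent symmetric unit vectors $\xi_1,\ldots,\xi_n$ in $\ell_\infty^N$ such that}
$$
\Prob(\|S\|=n)\ge2^{-n^2},\qquad\Lambda(u)\le1+k.
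$$

(b) {\it There is a superreflexive Banach lattice of type 2, not depending on $n$ and $u$, which contains independent symmetric unit vectors $\xi_1,\ldots,\xi_n$ such that}
$$
\Prob(\|S\|=\sqrt n)\ge2^{-n^2},\qquad\Lambda(u)\le1+(nk)^{1/4}.
$$

Taking $u=n^3$ and $n$ large, we see that no estimate of the form $\Prob(\|S\|>C\Lambda(u))\le Ce^{-u/C}$ holds in these spaces. For Lipschitz fields in $C(T,B)$ the estimate is restored, up to a discretization error, once $u$ exceeds the metric entropy.

\vspace{3mm}

{\bf Proposition 5.1.} {\it Let $B$ have the decoupling property. Let $\xi_i$ be independent symmetric vectors in $C(T,B)$ with $\|\xi_i(t)-\xi_i(s)\|\le d(t,s)$, where $d$ is the metric of $T$. If $u\ge1$ and $T$ is covered by at most $e^u$ balls of radius $\delta$, then}
$$
\Prob\Big(\sup_t\|S(t)\|>2D_1\Lambda(u)+n\delta\Big)\le2e^{-u},
$$
{\it where $\Lambda$ is computed in $C(T,B)$.}

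\vspace{4mm}

{\bf Proofs.}

{\bf 1. The construction.} Let $V=\mathbb F_2^{\,q}$ with its standard bilinear form. The integer $q$ will be chosen large. Call $A\subset\{1,\ldots,n\}\times V$ {\it admissible} if any two distinct points $(i,v),(j,v')$ of $A$ satisfy $i\ne j$ and $\langle v,v'\rangle=0$. For real arrays $y=(y_{i,v})$ put
$$
\|y\|=\max_{A\ {\rm admissible}}\ \sum_{(i,v)\in A}|y_{i,v}|.
$$
This norm is a maximum of finitely many linear forms, so the space embeds isometrically in some $\ell_\infty^N$.

Let $U_i$ be independent and uniform on $V$, and let $\xi_i=\varepsilon_i{\bf e}_{i,U_i}$. Then $b(u)=1$. Also $\|S\|=\alpha$, where $\alpha$ is the largest size of a set $I$ of indices such that $\langle U_i,U_j\rangle=0$ for all distinct $i,j\in I$. Given $U_1,\ldots,U_{i-1}$, the vector $U_i$ is orthogonal to all of them with probability at least $2^{1-i}$. Hence $\Prob(\alpha=n)\ge2^{-n^2}$.

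\vspace{3mm}

{\bf 2. Product measures.} We show that, for large $q$,
$$
\E_R\,\alpha\le k\quad\mbox{for every product measure $R$ with $H(R|P)\le u$}. \eqno(5.1)
$$
The argument combines Lindsey's lemma on Hadamard matrices with the usual first moment bound for cliques in a random graph.

Under $R$ the $U_i$ are independent. They have densities $h_i$ with respect to the uniform law, and $\E\,h_i\log h_i\le u$; in this step $\E$ without a subscript refers to the uniform law. Since $h\log h\ge-1$, for $L>1$ we have
$$
\E\,h_i\one\{h_i>L\}\le(u+1)/\log L.
$$
Put $g_i=h_i\one\{h_i\le L\}$ and fix $I$ with $|I|=k$. The $R$-probability that the $U_i$, $i\in I$, are pairwise orthogonal is at most
$$
\frac{k(u+1)}{\log L}+\E\prod_{i\in I}g_i(U_i)\prod_{i<j;\ i,j\in I}\frac{1+(-1)^{\langle U_i,U_j\rangle}}2. \eqno(5.2)
$$

Expand the last product. The constant term contributes at most $2^{-k(k-1)/2}$. Any other term contains a factor $(-1)^{\langle U_i,U_j\rangle}$. Fix all variables except $U_i$ and $U_j$. The part that depends on these two has the form $\varphi(U_i)\psi(U_j)(-1)^{\langle U_i,U_j\rangle}$ with $|\varphi|,|\psi|\le L$. Its mean is at most $L^22^{-q/2}$ in absolute value, because the matrix $((-1)^{\langle v,v'\rangle})$ has operator norm $2^{q/2}$. The remaining factors have absolute mean at most $1$. The coefficients of the expansion add up to $1$, so (5.2) is at most
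$$
2^{-k(k-1)/2}+\frac{k(u+1)}{\log L}+L^22^{-q/2}.
$$

Choose $L$, and then $q$, so that this is at most $2\cdot2^{-k(k-1)/2}$. The choice does not depend on $R$. Since $2^{(k-1)/2}\ge2n$, summing over $I$ gives
$$
R(\alpha\ge k)\le2\big(n2^{-(k-1)/2}\big)^k\le2^{1-k}\le1/n.
$$
As $\alpha\le n$, this proves (5.1) and part (a).

\vspace{3mm}

{\bf 3. Part (b).} On the same arrays use a convexified norm of Baernstein's type \cite{Ba}:
$$
\|y\|'=\max\Big[\sum_s\Big(\sum_{(i,v)\in A_s}y_{i,v}^2\Big)^2\Big]^{1/4},
$$
where the maximum is over families of disjoint admissible sets $A_s$. This is the 2-convexification of a lattice norm, so it is 2-convex with constant $1$. Subsets of admissible sets are admissible, so it satisfies a lower 4-estimate with constant $1$. The $\ell_4$-sum of these spaces over all $n$ and $q$ has the same two properties. It is therefore superreflexive and of type 2 \cite[Section 1.f]{LTz}.

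For the vectors of step 1 we have $\|S\|'\le(n\alpha)^{1/4}$, and $\|S\|'=\sqrt n$ when $\alpha=n$. Now (b) follows from (5.1) and Jensen's inequality.

\vspace{3mm}

{\bf 4. Proof of Proposition 5.1.} Fix $t\in T$. A change of the law of $\xi_i^b(t)$ with density $h$ lifts to a change of the law of $\xi_i^b$ with density $f\mapsto h(f(t))$, and the entropy is the same. So the functional (2.2) of the vectors $\xi_i^b(t)$ is at most $\Phi_b(u)$. By (2.5) and (2.9),
$$
\Prob\big(\|S^b(t)\|>2D_1\Phi_b(u)\big)\le e^{-2u}.
$$
Sum this over the centers of the balls. It remains to note that $\|S^b(t)-S^b(s)\|\le n\,d(t,s)$ and $\Prob(S\ne S^b)\le e^{-u}$. $\Box$

\section{Concluding remarks.}

{\bf Martingales.} Let $1<p_j<\infty$ and $1<r<\infty$. Then $L_{\vec p}$ is a UMD space, so a martingale and its decoupled version have equivalent moments of order $r$ \cite{Mc}. Let $d_i$ be martingale differences in $L_{\vec p}$, and let $\nu$ be the sum of their conditional laws given the past. Applying (1.10) and (3.6) conditionally to the decoupled sequence, we get
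$$
\E\Big\|\sum d_i\Big\|^r\asymp\E\big(\mathcal R(\nu)+\rho_r(\nu)\big)^r.
$$
Here the constants depend on $r$ as well as on $\vec p$. For $l=1$ a two-sided inequality of this kind is due to Dirksen and Yaroslavtsev \cite{DY}.

\vspace{3mm}

{\bf Other spaces.} Section 2 uses no lattice structure. It applies, for instance, to sums of independent random matrices in the Schatten classes with exponent $1<p<\infty$, with constants independent of the size of the matrices.

Proposition 3.1 allows $B_0=C(T)$. It thus reduces moments of a fixed order in $L_p(C(T))$ to expected suprema of the individual sections. We do not obtain an explicit CLT criterion in that space.

\vspace{3mm}

{\bf An open question.} By Theorem 5.1, some assumption on $B$ is needed in Theorem 2.1. We do not know whether the validity of (2.5), with some constant in place of $D_1$, implies the decoupling property.

\begin{thebibliography}{99}

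\bibitem{Au} {\sc Austin T.} {\it The structure of low-complexity Gibbs measures on product spaces.} Ann. Probab., {\bf 47} (2019), 4002--4023.

\bibitem{Ba} {\sc Baernstein A.} {\it On reflexivity and summability.} Studia Math., {\bf 42} (1972), 91--94.

\bibitem{BP} {\sc Benedek A., Panzone R.} {\it The spaces $L^p$, with mixed norm.} Duke Math. J., {\bf 28} (1961), 301--324.

\bibitem{CD} {\sc Chatterjee S., Dembo A.} {\it Nonlinear large deviations.} Adv. Math., {\bf 299} (2016), 396--450.

\bibitem{CV1} {\sc Cox S., Veraar M.} {\it Some remarks on tangent martingale difference sequences in $L^1$-spaces.} Electron. Commun. Probab., {\bf 12} (2007), 421--433.

\bibitem{CV2} {\sc Cox S., Veraar M.} {\it Vector-valued decoupling and the Burkholder--Davis--Gundy inequality.} Illinois J. Math., {\bf 55} (2011), 343--375.

\bibitem{DM} {\sc Dilworth S.J., Montgomery-Smith S.J.} {\it The distribution of vector-valued Rademacher series.} Ann. Probab., {\bf 21} (1993), 2046--2052.

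\bibitem{Di} {\sc Dirksen S.} {\it It\^o isomorphisms for $L^p$-valued Poisson stochastic integrals.} Ann. Probab., {\bf 42} (2014), 2595--2643.

\bibitem{DY} {\sc Dirksen S., Yaroslavtsev I.} {\it $L^q$-valued Burkholder--Rosenthal inequalities and sharp estimates for stochastic integrals.} Proc. London Math. Soc., {\bf 119} (2019), 1633--1693.

\bibitem{DE} {\sc Dupuis P., Ellis R.S.} {\it A Weak Convergence Approach to the Theory of Large Deviations.} Wiley, New York, 1997.

\bibitem{El} {\sc Eldan R.} {\it Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations.} Geom. Funct. Anal., {\bf 28} (2018), 1548--1596.

\bibitem{GZ} {\sc Gin\'e E., Zinn J.} {\it Central limit theorems and weak laws of large numbers in certain Banach spaces.} Z. Wahrsch. verw. Gebiete, {\bf 62} (1983), 323--354.

\bibitem{HM} {\sc Hitczenko P., Montgomery-Smith S.} {\it Measuring the magnitude of sums of independent random variables.} Ann. Probab., {\bf 29} (2001), 447--466.

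\bibitem{La} {\sc Lata\l a R.} {\it Estimation of moments of sums of independent real random variables.} Ann. Probab., {\bf 25} (1997), 1502--1513.

\bibitem{LS} {\sc Lata\l a R., Strzelecka M.} {\it Comparison of weak and strong moments for vectors with independent coordinates.} Mathematika, {\bf 64} (2018), 211--229.

\bibitem{L1} {\sc Ledoux M.} {\it Th\'eor\`eme limite central dans les espaces $l_p(B)$ $(1\le p<\infty)$.} Ann. Inst. H. Poincar\'e Probab. Statist., {\bf 19} (1983), 393--411.

\bibitem{L2} {\sc Ledoux M.} {\it Sur une in\'egalit\'e de H.P. Rosenthal et le th\'eor\`eme limite central dans les espaces de Banach.} Israel J. Math., {\bf 50} (1985), 290--318.

\bibitem{LT} {\sc Ledoux M., Talagrand M.} {\it Probability in Banach Spaces.} Springer, Berlin, 1991.

\bibitem{LTz} {\sc Lindenstrauss J., Tzafriri L.} {\it Classical Banach Spaces II.} Springer, Berlin, 1979.

\bibitem{Ma} {\sc Marton K.} {\it Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration.} Ann. Probab., {\bf 24} (1996), 857--866.

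\bibitem{Mc} {\sc McConnell T.R.} {\it Decoupling and stochastic integration in UMD Banach spaces.} Probab. Math. Statist., {\bf 10} (1989), 283--295.

\bibitem{OS1} {\sc Ostrovsky E., Sirota L.} {\it Central Limit Theorem and exponential tail estimations in mixed (anisotropic) Lebesgue spaces.} arXiv:1308.5606 (2013).

\bibitem{OS2} {\sc Ostrovsky E., Sirota L.} {\it Central Limit Theorem and exponential tail estimations in hybrid Lebesgue-continuous spaces.} arXiv preprint, September 2013.

\bibitem{PZ} {\sc Pisier G., Zinn J.} {\it On the limit theorems for random variables with values in the spaces $L_p$ $(2\le p<\infty)$.} Z. Wahrsch. verw. Gebiete, {\bf 41} (1978), 289--304.

\bibitem{Ta} {\sc Talagrand M.} {\it New concentration inequalities in product spaces.} Invent. Math., {\bf 126} (1996), 505--563.

\end{thebibliography}

\end{document}
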